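\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}_\mu}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Capacity of Almost All Large Unifilar Channels with Feedback: Asymptotic Single-Letter Formulas and Computable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback capacity of unifilar finite state channels (FSCs) is known to be a non-computable function of the channel, with no characterization as a continuous finite-letter maximization. This paper studies typical channels with fixed input and output alphabets and many states. For a uniformly drawn unifilar FSC, the feedback capacity is shown to equal the single-letter expression $\max\min\{H(X|S),I(X,S;Y)\}$, maximized over stationary laws, up to an error that vanishes in probability. For every channel law with entries bounded away from one and almost every state transition function, a $k$-letter version has error $O(k^{-\alpha})$, with constants independent of the number of states. For each fixed accuracy, a polynomial-time algorithm gives upper and lower bounds that hold for every unifilar channel and reach that accuracy for almost all of these channels. Asymptotic single-letter formulas are also obtained for their capacity without feedback, and for both capacities of random intersymbol interference channels with long memory.
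\end{abstract}

\section{Introduction}

Finite state channels (FSCs) are the standard discrete model for fading, intersymbol interference (ISI), and other forms of channel memory \cite{gallager}. Their feedback capacity is described by limits of multi-letter directed information expressions \cite{tatikonda,pwg}. Turning these limits into formulas has required special structure. A single-letter formula is known when the receiver can track the state \cite{chenberger}. Individual channels, such as the trapdoor and Ising channels, have been solved by dynamic programming over the simplex of state distributions \cite{trapdoor,ising}. The $Q$-graph bounds \cite{spp,shp} and their dual form \cite{dual} are tight in many examples, but a suitable graph has to be found for each channel. We refer to \cite{survey} for a survey, and to \cite{grabbag} for asymptotics in a particular family with many states.

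There are also impossibility results. Non-computability without feedback was shown in \cite{elkouss,bsp}, and exact threshold questions with feedback are considered in \cite{majumdar}. Grigorescu, Boche, Schaefer, and Poor \cite{source} studied the feedback capacity $C_{FB}(\{W,f,s_0\})$ of a unifilar FSC as a function of the channel law $W$, the state transition function $f$, and the initial state $s_0$. They proved that it is not Banach-Mazur computable, that it has no tight computable upper and lower bounds, and that it is not the maximum of a continuous finite-letter expression. Their proofs use a specially designed $f$, and they ask what happens on restricted sets of channels.

In this paper we show that, up to a small additive error, formulas and algorithms exist for almost all large channels. We fix the input and output alphabets and let the number $n$ of states grow. If $W$ and $f$ are drawn uniformly, then, simultaneously for all $s_0$,
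\begin{equation}\label{eq:main}
C_{FB}(\{W,f,s_0\})=\max_{P(s,x)}\min\{H(X|S),\,I(X,S;Y)\}+o(1)
\end{equation}
in probability. The maximum is over the laws for which $f(S,X,Y)$ has the same distribution as $S$. It is a convex optimization problem without auxiliary variables. The receiver is not given the state sequence.

The results extend beyond the uniform law. We treat an arbitrary $W$ with entries bounded away from one, together with a random $f$. We also treat random noisy channels whose state consists of the last $m$ input-output pairs. In both cases the following statements hold with probability tending to one.
\begin{itemize}
\item A $k$-letter version of \eqref{eq:main} has error $O(k^{-\alpha})$, where $\alpha>0$ and the implied constant do not depend on $n$. Under a symmetry condition on the statistics of $W$, formula \eqref{eq:main} itself holds.
\item For every fixed $\epsilon$, the feedback capacity is enclosed in a certified interval of length $\epsilon$ in time polynomial in $n$.
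\item The capacity without feedback has an asymptotic single-letter formula. No symmetry is needed for this.
\end{itemize}
For a uniformly drawn channel with binary input and output, the capacity tends to $0.2786\ldots$ bit without feedback and to at least $0.402$ bit with feedback. We also consider ISI channels whose state consists of the last $m$ inputs and whose transition matrices are i.i.d.\ across states. Here both capacities have the same explicit limit.

The closest earlier result on random channels appears to be \cite{sutter}, which concerns memoryless channels with growing alphabets. Our achievability proof regards the channel itself as a random tree code and uses the classical decomposition at the first point of divergence \cite[Sec.~6.9]{gallager}. Tree codes were related to directed polymers on trees \cite{derrida} in \cite{merhav}. Our converse adds an input entropy term to the dual bound of \cite{dual}. The main difficulty is that the channel is drawn only once, so that the encoder has unlimited time to steer it toward exceptional states. Lemma~\ref{lem:steer} shows that noise limits such steering. Its first step adapts an argument of Dekking and Host \cite{dekking}.

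Sections~\ref{sec:prelim} and~\ref{sec:fsc} contain definitions and bounds for arbitrary unifilar FSCs. Section~\ref{sec:problem} states the models and questions, and Section~\ref{sec:framework} develops the probabilistic tools. Section~\ref{sec:comp} shows that the bounds are typically close, and Section~\ref{sec:letter} derives \eqref{eq:main}. Sections~\ref{sec:nofb} and~\ref{sec:isi} treat the capacity without feedback and ISI channels. Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
Logarithms are natural. We write $a=|\sX|\ge2$, $b=|\sY|\ge2$, $n=|\sS|$, and $z_+=\max\{z,0\}$. The set of stochastic matrices from $\sX$ to $\sY$ is $\sP(\sY|\sX)$, and $D(\cdot\|\cdot)$ is the relative entropy.

\section{Preliminaries}\label{sec:prelim}

We first describe a channel with arbitrary memory as a labeled tree.

\begin{defn}
A \emph{tree channel} is a family $T=(V_u)$ of labels $V_u\in\sP(\sY|\sX)$ indexed by the finite words $u$ over $\sX\times\sY$. With $u_t=(x_1,y_1)\cdots(x_t,y_t)$, its law is
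\[
T(y^N\|x^N)=\prod_{t=1}^N V_{u_{t-1}}(y_t|x_t).
\]
The subtree at $u$ is $T_u=(V_{uv})_v$. A measurable function of $T$ has \emph{depth} $d$ if it depends only on the labels with $|u|<d$.
\end{defn}

An \emph{input law} is a causally conditioned law $p(x^N\|y^{N-1})=\prod_t p(x_t|u_{t-1})$. Input laws form a convex set. The joint law of input and output is $p(x^N\|y^{N-1})T(y^N\|x^N)$.

Let $T$ and $p$ depend on a random parameter $Z$. Averaging also over $Z$, we put
\begin{equation}\label{eq:HI}
\HH=-\E\log p(X^N\|Y^{N-1}),\qquad
\II=H(Y^N)+\E\log T(Y^N\|X^N).
\end{equation}
The entropy $H(Y^N)$ is not conditioned on $Z$. Both quantities are non-negative, and $\HH\le N\log a$. If $Z$ is constant, then $\II$ is the directed information $I(X^N\to Y^N)$ \cite{massey}, and $\HH-\II=H(X^N|Y^N)\ge0$.

For $\lambda\in[0,1]$ and a strictly positive law $q$ on $\sY^N$, define the reward
\[
R_{\lambda,q}(T,p)=\E\Big[-\lambda\log p(X^N\|Y^{N-1})+(1-\lambda)\log\frac{T(Y^N\|X^N)}{q(Y^N)}\Big],
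\]
with $T$ and $p$ fixed. It is the expected sum over $t$ of the non-negative terms
\begin{equation}\label{eq:step}
\lambda H(p(\cdot|u_{t-1}))+(1-\lambda)D\big(V_{u_{t-1}}(\cdot|x_t)\,\|\,q(\cdot|y^{t-1})\big).
\end{equation}
Since $H(Y^N)\le-\E\log q(Y^N)$, we always have
\begin{equation}\label{eq:weak}
\min\{\HH,\II\}\le\E_Z R_{\lambda,q}(T,p).
\end{equation}

\begin{lem}\label{lem:minimax}
On a convex set, let $\HH$ be a real concave function, let $e$ be a real affine function, and let $P$ be an affine map into the laws on a finite set $\Omega$. Then
\[
\sup\min\{\HH,H(P)+e\}=\inf_{\lambda\in[0,1],\,q>0}\ \sup\Big[\lambda\HH+(1-\lambda)\Big(e-\sum_{y\in\Omega}P(y)\log q(y)\Big)\Big].
\]
\end{lem}
\begin{proof}
By Fan's minimax theorem \cite{fan}, a supremum over a convex set and a minimum over a compact convex set commute if the function is concave in the first variable and continuous and convex in the second. Apply this first to $\lambda$. Then apply it to $q$, restricted by $q\ge\delta/|\Omega|$. On this set the minimum of $-\sum P\log q$ lies between $H(P)$ and $H(P)-\log(1-\delta)$. Let $\delta\to0$.
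\end{proof}

\section{Finite State Channels with Feedback}\label{sec:fsc}

\subsection{Basic Definitions}

A \emph{unifilar FSC} $\{W,f,s_0\}$ produces $Y_t$ according to $W(\cdot|X_t,S_{t-1})$ and moves to the state $S_t=f(S_{t-1},X_t,Y_t)$. Both terminals know $W$, $f$, and $S_0=s_0$. With feedback, $X_t$ is a function of the message and $Y^{t-1}$. We denote by $C_{FB}$ and $C$ the capacities with and without feedback, for block codes with vanishing average error probability. No connectivity or indecomposability is assumed.

Write $W_s=W(\cdot|\cdot,s)$. The channel started in $s$ is a tree channel $T(s)$. Its label at $u$ is $W_{s'}$, where $s'$ is the state reached from $s$ along $u$.

\begin{defn}
For $k\ge1$, let
\[
F_k(W,f)=\frac1k\max\min\{\HH,\II\},
\]
where \eqref{eq:HI} is evaluated with $N=k$ and a random initial state $Z=S_0$. The maximum is over the laws of $S_0$ and the input laws, depending on $S_0$, for which $S_k$ has the same law as $S_0$.
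\end{defn}

The admissible joint laws of $(S_0,X^k,Y^k)$ form a nonempty polytope. On it, $\HH=\sum_tH(X_t|S_0,X^{t-1},Y^{t-1})$ and $\II$ are continuous and concave. The number $F_1$ is the maximum in \eqref{eq:main}.

\subsection{Bounds for Every Channel}

Put $J=1+\lfloor\log^2n\rfloor$. Given a reward $g(s,p)$ for input laws of length $N$, consider the recursion
\begin{equation}\label{eq:dp}
v_0=0,\qquad v_{j+1}(s)=\max_p\big\{g(s,p)+\E[v_j(S_N)\mid S_0=s]\big\}.
\end{equation}
With $N=d$ and $g$ the directed information from state $s$, let $L_d=\min_sv_J(s)/(Jd)$. With $N=k$ and $g(s,p)=R_{\lambda,q}(T(s),p)$, let $U_k(\lambda,q)=\max_sv_J(s)/(Jk)$. Finally, let $U_k$ be the minimum of $U_k(\lambda,q)$ over $\lambda\in[0,1]$ and $q\ge b^{-k}/2$.

\begin{lem}\label{lem:coding}
Consider $J$ consecutive blocks of length $d$. Let the input law of each block be chosen as a function of its index and its initial state. Suppose that, from every starting state, the expected sum of the directed informations of the blocks, each computed from its initial state, is at least $JdR$. Then $C_{FB}\ge R$ for all $s_0$. If the resulting input law does not depend on the outputs, then $C\ge R$ as well.
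\end{lem}
\begin{proof}
Repeat the scheme periodically for $N$ steps, where $Jd$ divides $N$. Let $\iota=\log[T(Y^N\|X^N)/P(Y^N)]$. Let $P_j$ be the joint law of block $j$ given its initial state, and let $\iota_j$ be the analogous quantity for this block under $P_j$. The channel factors cancel in $\sum_j\iota_j-\iota$. Hence
\[
\E\exp\Big(\sum_j\iota_j-\iota\Big)=\sum_{y^N}P(y^N)\sum_{x^N}\prod_jP_j(\mathbf x_j|\mathbf y_j)\le1.
\]
Here $\mathbf x_j,\mathbf y_j$ are the blocks, only pairs of positive probability are included, and the inner sum is evaluated from the last block to the first. Thus $\iota\ge\sum_j\iota_j-\sqrt N$ with probability tending to one.

The sum of the $\iota_j$ over one period is bounded and has conditional mean at least $JdR$ given the past. By Azuma's inequality, $\Pr(\iota\le N(R-\epsilon))\to0$ for every $\epsilon>0$.

Draw a feedback strategy for each of $M$ messages independently according to the input law, as in \cite{tatikonda}. Then $\iota$ is the information density between the strategy and $Y^N$. Shannon's threshold bound \cite{shannon} gives a code with error probability at most $\Pr(\iota\le\log M+\sqrt N)+e^{-\sqrt N}$. If the input law does not depend on the outputs, we draw ordinary codewords.
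\end{proof}

\begin{thm}\label{thm:bounds}
For every unifilar FSC and all $d,k\ge1$,
\[
L_d\le C_{FB}\le F_k\le U_k.
\]
Moreover, $F_1\le U_k(\lambda,q)$ for every $\lambda$ if $q$ is uniform. For fixed $a,b,d,k,\epsilon$, the numbers $L_d$ and $U_k$ can be computed within $\epsilon$ from $f$ and rational approximations of $W$ with $n(\log n)^{O(1)}$ random-access operations.
\end{thm}
\begin{proof}
Lemma~\ref{lem:coding}, applied to the maximizers in \eqref{eq:dp}, gives $L_d\le C_{FB}$.

Take a feedback code with a uniform message, padded to length $N=\nu k$. The mutual information between the message and $Y^N$ is the quantity $\II$ of the whole transmission, and $\II\le\HH$. Let $\HH_j,\II_j$ be the quantities \eqref{eq:HI} for the joint law of block $j$ and its initial state. Subadditivity of entropy gives $\II\le\sum_j\II_j$. Since the state is a function of the past, $\HH\le\sum_j\HH_j$. By concavity, $\II/\nu$ is at most both quantities \eqref{eq:HI} of the averaged block law. Under that law the initial and final state distributions differ by at most $1/\nu$ in total variation. Compactness and Fano's inequality give $C_{FB}\le F_k$.

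Repeat a law attaining $F_k$ for $J$ blocks. By stationarity and \eqref{eq:weak}, the expected total reward is at least $JkF_k$. Hence $F_k\le U_k$. If $q$ is uniform, repeat instead a law attaining $F_1$. Each step then has expected reward
\[
\lambda H(X|S)+(1-\lambda)(\log b-H(Y|X,S))\ge F_1.
\]

Finally, $v_j=O(J)$. With $v_j$ held fixed, the expression maximized in \eqref{eq:dp} is H\"older continuous of order $1/2$, with constant $O(J)$, in $\lambda$, $q$, the conditional probabilities of $p$, and the entries of $W$. Errors add over the $J$ iterations, and the result is divided by $J$. It therefore suffices to round $W$ and optimize over grids of mesh $\Theta(\epsilon^2/J^2)$. These grids have fixed dimension and thus $J^{O(1)}$ points.
\end{proof}

\begin{rem}
No fixed $F_k$ is close to $C_{FB}$ for all channels. Let the state run through a cycle of length $2^k$. Let the output be a binary de Bruijn sequence of order $k$, flipped with probability $\eta\in(0,\frac12)$, regardless of the input. Then $C_{FB}=0$, whereas $F_k=\log2-H(\eta,1-\eta)$.
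\end{rem}

\section{Problem Formulation}\label{sec:problem}

We now specify what is meant by almost all channels. Fix $a$, $b$, and a sequence $\omega=(\omega_v)_{v\ge2}$ that tends to zero.

\begin{defn}
Let $\mu$ be the law of a random matrix $V\in\sP(\sY|\sX)$. It is \emph{noisy} if
\[
\E\sum_{x,y}V(y|x)^v\le\omega_v\qquad\text{for all integers }v\ge2.
\]
It is \emph{symmetric} if it is invariant under a transitive group of permutations of the output letters.
\end{defn}

If all entries of $V$ are at most $1-\eta$, we can take $\omega_v=a(1-\eta)^{v-1}$. The uniform law on $\sP(\sY|\sX)$ is symmetric, and it is noisy with $\omega_v=ab/(v+1)$. Symmetry is a property of $\mu$ and need not hold for the individual matrices.

{\bf Model A:} The function $f$ is uniform on $\sS^{\sS\times\sX\times\sY}$ and independent of $W$. The matrices $W_s$ are independent with laws $\mu_s$, and $\mu=\frac1n\sum_s\mu_s$ is noisy.

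This includes the uniform law on pairs $(W,f)$. It also includes every deterministic $W$ with entries at most $1-\eta$, in which case $\mu$ is the empirical law of the $W_s$.

{\bf Model B:} The state set is $\sS=(\sX\times\sY)^m$, and $f$ appends the current pair and drops the oldest one. The matrices $W_s$ are i.i.d.\ with a noisy law $\mu$.

An event holds \emph{with high probability (w.h.p.)} if its probability tends to one as $n\to\infty$, uniformly over the admissible laws. In particular, $\mu$ may vary with $n$. We ask the following questions, the first two of which are typical-case versions of those in \cite{source}.

{\bf Question 1:} \emph{Is there an efficient algorithm whose bounds on the feedback capacity are always correct and almost always close?}

{\bf Question 2:} \emph{Is the feedback capacity almost always close to a convex optimization problem whose number of letters does not depend on $n$? When is one letter enough?}

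{\bf Question 3:} \emph{What is the typical capacity without feedback, and does feedback increase it?}

\section{Probabilistic Framework}\label{sec:framework}

Let $\Pm$ and $\E_\mu$ refer to the tree channel with i.i.d.\ labels of law $\mu$. Put
\[
K=\Big\lfloor\frac{\log n}{10\log(ab)}\Big\rfloor,\qquad K'=\lfloor K/4\rfloor.
\]
Note that $K/J\to0$. A state is \emph{free} if distinct words of length at most $K$ lead from it to distinct states.

\begin{lem}\label{lem:free}
In Models A and B the following hold.
\begin{enumerate}
\item For every event $B$ of depth at most $K$, we have $\sum_s\Pr(s\text{ is free},\,T(s)\in B)\le n\Pm(B)$.
\item Let $\epsilon>0$. W.h.p., for every initial state and every input law, one of $S_1,\dots,S_{K'}$ is free with probability at least $1-\epsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 is immediate in Model B. In Model A, let $M$ be the number of words of length at most $K$. An injective assignment $u\mapsto s_u$ of states to these words is realized by $f$ with probability $n^{1-M}$. The labels then have law $\bigotimes_u\mu_{s_u}$. Extending the sum from injective assignments to all assignments gives the bound $n\Pm(B)$.

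For part 2, we first show that w.h.p.\ every state $s$ has at most one pair $(x,y)$ for which $f(s,x,y)$ is not free.

In Model A, reveal in breadth-first order the transitions leaving the states within distance $K$ of $s$. At most $M'=(ab)^{K+2}$ states and transitions occur. Call a transition a collision if it leads to a state already found. Two collisions occur with probability at most $M'^4/n^2=o(1/n)$. So w.h.p.\ there is at most one collision for every $s$. The other transitions form a tree. The collision belongs to the branch of a single first pair $(x,y)$, and every other pair leads to a free state.

In Model B, $K=\lfloor m/10\rfloor$. Distinct words of length at most $K$ that lead from a state to the same state must have different lengths. Comparing the two shifts shows that the last $m-K$ letters of a state that is not free have a period at most $K$. Suppose that appending $z$ and $z'$ to $s=z_1\cdots z_m$ gives such periods $\ell$ and $\ell'$. Then
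\begin{equation}\label{eq:period}
z=z_{m+1-\ell}=z_{m+1-\ell-\ell'}=z_{m+1-\ell'}=z'.
\end{equation}

Consequently, from each state at most one word of length $K'$ avoids the free states. The probability of following it is at most its \emph{weight} $\prod_tW(y_t|x_t,s_{t-1})$. It remains to show that all walks of length $K'$ have small weight.

The expected sum of the $v$th powers of the weights is at most $n\omega_v^\ell$ for simple paths of length $\ell$, and at most $\omega_v^\ell$ for simple cycles of length $\ell$. In Model A this follows by summing over states and letters, since the prescribed transitions have probability $n^{-\ell}$. In Model B each word labels $n$ walks, exactly one of which is closed. In both models we use that distinct states have independent labels.

By Markov's inequality, all simple cycles and all simple paths of length $\ell\ge K'/2$ have weight at most $2^{-\ell/v}$, where $\ell$ is their length, except with probability
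\[
\sum_{\ell\ge1}(2\omega_v)^\ell+n\sum_{\ell\ge K'/2}(2\omega_v)^\ell.
\]
The first sum accounts for cycles of every length. For large fixed $v$ it is arbitrarily small, and the second term tends to zero. Erasing loops splits any walk into simple cycles and one simple path. For a walk of length $K'$, either the path or the cycles together have length at least $K'/2$. Its weight is therefore at most $2^{-K'/(2v)}$, which tends to zero.
\end{proof}

For a function $\xi$ of tree channels, define
\[
(\sM\xi)(T)=\max_x\sum_yV_\emptyset(y|x)\,\xi(T_{xy}).
\]
By backward induction, $\sM^\ell\xi$ is the largest expected value of $\xi$ that the encoder can reach after $\ell$ steps. Put $\rho=(ab)^{-50}$ and fix an integer $r\ge2$ with $\omega_r\le\rho/2$. The next lemma compares steering for an unlimited time in the finite channel with steering for $\tau$ steps in the random tree.

\begin{lem}\label{lem:steer}
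There is a constant $c_0=c_0(a,b,\omega)$ with the following property. Fix $d,\tau\ge1$, and let $\xi$ be a function of depth $d$ with values in $[0,1]$. In Models A and B, w.h.p., for all $s_0$ and all $t\ge K$,
\begin{align}
\E\,\xi(T(S_t))&\le\E_\mu\sM^\tau\xi+c_0\tau^{-1/r}&&\text{for every input law},\label{eq:steer}\\
\E\,\xi(T(S_t))&\le\E_\mu\xi+c_0\tau^{-1/r}&&\text{for every fixed input sequence}.\label{eq:open}
\end{align}
The expectations on the left refer to transmission over the drawn channel. The probability of failure tends to zero uniformly in $\xi$.
\end{lem}
\begin{proof}
Put $\xi_j=\sM^j\xi$, $e_j=\E_\mu\xi_j$, and $\delta=2b/\tau$.

\textbf{Step I}: We find a level at which $\xi_j$ is concentrated. The variables $A_x=\sum_yV_\emptyset(y|x)\xi_j(T_{xy})$ have mean $e_j$. For two distinct inputs $x,x'$,
\[
e_{j+1}\ge\E_\mu\max\{A_x,A_{x'}\}=e_j+\tfrac12\E_\mu|A_x-A_{x'}|.
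\]
Given $V_\emptyset$, choose $y$ with $V_\emptyset(y|x)\ge1/b$. The conditional mean of $A_x-A_{x'}$ given $V_\emptyset$ and $T_{xy}$ is $V_\emptyset(y|x)(\xi_j(T_{xy})-e_j)$. Jensen's inequality gives
\[
e_{j+1}-e_j\ge\frac1{2b}\E_\mu|\xi_j-e_j|.
\]
Since $0\le e_j\le1$, there is a $j<\tau$ with $\E_\mu|\xi_j-e_j|\le\delta$. Also $e_j\le e_\tau$.

\textbf{Step II}: We show that the upper tail contracts from this level on. Let
\[
\theta_0=e_j,\qquad\theta_{i+1}=\theta_i+(2ab^2\delta\rho^{i-1})^{1/r}.
\]
We claim that
\begin{equation}\label{eq:contract}
\E_\mu(\xi_{j+i}-\theta_i)_+^r\le\delta\rho^i\qquad(i\ge0).
\end{equation}
Step I gives the case $i=0$. Assume \eqref{eq:contract} for $i$, and put $\zeta=(\xi_{j+i}-\theta_{i+1})_+$. Then $\E_\mu\zeta^r\le\delta\rho^i$, and Markov's inequality gives $\Pm(\zeta>0)\le\rho/(2ab^2)$. Furthermore,
\[
(\xi_{j+i+1}-\theta_{i+1})_+^r\le\sum_x\Big(\sum_yV_\emptyset(y|x)\zeta(T_{xy})\Big)^r
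\le\sum_{x,y}\zeta(T_{xy})^r\Big[V_\emptyset(y|x)^r+\sum_{y'\ne y}\mathbf 1\{\zeta(T_{xy'})>0\}\Big].
\]
To see the last inequality, fix $x$. If at most one $\zeta(T_{xy})$ is positive, the first term in the bracket suffices. Otherwise, bound the weighted average by its largest entry, whose bracket is at least one. By independence, the right side has mean at most
\[
\big(\omega_r+ab^2\Pm(\zeta>0)\big)\E_\mu\zeta^r\le\delta\rho^{i+1}.
\]
This proves \eqref{eq:contract}. The number $\theta=\lim_i\theta_i+\delta^{1/r}$ satisfies $\theta\le e_\tau+c'\tau^{-1/r}$ with $c'=c'(a,b,r)$. By Markov's inequality,
\[
\Pm(\xi_\ell>\theta)\le\rho^{\ell-j}\qquad(\ell\ge j).
\]

\textbf{Step III}: We pass to the finite channel. For large $n$ and $K'\le\ell\le2K'$, the function $\xi_\ell$ has depth $\ell+d\le K$. By Lemma~\ref{lem:free}, all free states satisfy $\xi_\ell(T(s))\le\theta$ for all such $\ell$, except with probability at most $n\sum_{\ell\ge K'}\rho^{\ell-j}$. This tends to zero because $n\le(ab)^{10(K+1)}$.

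Let $\sigma$ be the first time after $t-2K'$ at which the state is free. By Lemma~\ref{lem:free}, w.h.p.\ every input law gives $\sigma\le t-K'$ with probability at least $1-1/\tau$. On this event, the conditional mean of $\xi(T(S_t))$ given the history up to $\sigma$ is at most $\xi_{t-\sigma}(T(S_\sigma))\le\theta$. This proves \eqref{eq:steer} with $c_0=c'+1$.

\textbf{Step IV}: For \eqref{eq:open}, fix an input word and replace each maximum over $x$ by the prescribed letter. Now $e_j=\E_\mu\xi$ for all $j$. In each step the variance of $\xi_j$ is multiplied by
\[
\E\sum_yV(y|x)^2\le\omega_r^{1/(r-1)}<1,
\]
where we used Jensen's inequality. Hence the conclusion of Step I holds for a $j$ that depends only on $a,b,\omega,\tau$. Step II is unchanged. In Step III we also take a union bound over the $a^\ell$ input words. The resulting bound $n\sum_{\ell\ge K'}a^\ell\rho^{\ell-j}$ still tends to zero.
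\end{proof}

\section{Computability Analysis of Achievability and Converse}\label{sec:comp}

We now show that the computable bounds of Theorem~\ref{thm:bounds} are close for almost all channels. This answers Question 1. Put $\alpha=1/(2r)$.

\begin{thm}\label{thm:gap}
There is a constant $c=c(a,b,\omega)$ such that for every $k\ge1$ there is a $d=d(a,b,\omega,k)$ for which, in Models A and B, w.h.p.
\[
U_k-L_d\le ck^{-\alpha}.
\]
\end{thm}

Together with Theorem~\ref{thm:bounds}, this gives the following corollary.

\begin{cor}
Fix $a,b,\omega$, and $\epsilon>0$. There is an algorithm, running in time polynomial in $n$, that takes $f$ and rational approximations of $W$ and returns an interval. For every unifilar FSC, the interval contains $C_{FB}(\{W,f,s_0\})$ for all $s_0$. In Models A and B, its length is at most $\epsilon$ w.h.p.
\end{cor}

A \emph{$k$-policy} is a function of depth $k$ that assigns an input law of length $k$ to each tree channel. Evaluating \eqref{eq:HI} with $Z=T\sim\Pm$, define
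\[
\gamma_k=\sup_{k\text{-policies}}\min\{\HH,\II\}\le k\log a.
\]
The proof of Theorem~\ref{thm:gap} has three parts.
\begin{itemize}
\item Lemma~\ref{lem:tree} achieves the rate $\gamma_k/k$ on the random tree.
\item Lemma~\ref{lem:look} constructs a matching dual bound that gains little from steering.
\item Lemma~\ref{lem:steer} transfers both statements to the finite channel.
\end{itemize}

\begin{lem}\label{lem:tree}
Fix a $k$-policy and let $g=\min\{\HH,\II\}$. Use the policy in $\nu$ consecutive blocks, each time on the current subtree. Let $I_\nu(T)$ be the resulting directed information for the fixed channel $T$. Then
\[
\E_\mu(\nu g-I_\nu)_+\le c_k\sqrt\nu,
\]
where $c_k$ depends only on $a,b,k$.
\end{lem}
\begin{proof}
Let $\Theta_j$ consist of the first $k$ levels of the subtree at the start of block $j$. After averaging over $T$, the triples $(\Theta_j,\mathbf X_j,\mathbf Y_j)$ are i.i.d. Let $\mathcal F$ be the $\sigma$-field they generate, and let $q$ be the law of $\mathbf Y_j$. Let $p_j$ and $w_j$ be the values of the input law and the channel law at the realized block $j$. The variables
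\[
A_j=-\log p_j,\qquad B_j=\log\frac{w_j}{q(\mathbf Y_j)}
\]
have means $\HH$ and $\II$.

The output probability $P_T(Y^{\nu k})$ is a sum over input words. Group the words other than $X^{\nu k}$ by the first block $j$ in which they differ from it. The blocks before $j$ contribute $\prod_{l<j}p_lw_l$. The sum over block $j$ contributes at most one. After block $j$, such a word enters a subtree disjoint from all the $\Theta_l$. Given $\mathcal F$, this subtree still has law $\Pm$. Therefore
\[
\E[P_T(Y^{\nu k})\mid\mathcal F]\le\prod_{l\le\nu}p_lw_l+\sum_{j=1}^\nu\prod_{l<j}p_lw_l\prod_{l>j}q(\mathbf Y_l).
\]
Put $\iota=\log[\prod_{l\le\nu}w_l/P_T(Y^{\nu k})]$, $w_{\nu+1}=1$, and
\[
\Gamma=\min_{1\le j\le\nu+1}\Big\{\sum_{l<j}A_l+\log w_j+\sum_{j<l\le\nu}B_l\Big\}.
\]
Dividing the preceding bound by $\prod_lw_l$ gives $\E e^{\Gamma-\iota}\le\nu+1$. Hence
\[
\E(\Gamma-\iota)_+\le\E\log(1+e^{\Gamma-\iota})\le\log(\nu+2).
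\]
On the other hand,
\[
\nu g-\Gamma\le g+\max_j|\log w_j|+\max_j\Big|\sum_{l<j}(A_l-\HH)\Big|+\max_j\Big|\sum_{j<l\le\nu}(B_l-\II)\Big|.
\]
Each of $-\log p_j$, $-\log w_j$, and $-\log q(\mathbf Y_j)$ exceeds $z$ with probability at most $(ab)^ke^{-z}$. Their second moments are thus bounded in terms of $a,b,k$. The first maximum has mean at most $(\nu\E\log^2w_1)^{1/2}$. The other two have mean $O(\sqrt\nu)$ by Doob's inequality. Since $I_\nu(T)=\E[\iota|T]$, Jensen's inequality completes the proof.
\end{proof}

For the converse, let $\Phi_k^{\lambda,q}(T)=\max_pR_{\lambda,q}(T,p)$, where $p$ has length $k$. This function has depth $k$ and is convex in $q$.

\begin{lem}\label{lem:look}
For all $k,\tau\ge1$ there are $\lambda\in[0,1]$ and $q\ge b^{-k}/2$ such that
\[
\E_\mu\sM^\tau\Phi_k^{\lambda,q}\le\gamma_{k+\tau}+\tau\log b+1.
\]
If $\mu$ is symmetric, then $q$ can be taken uniform.
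\end{lem}
\begin{proof}
Put $N=k+\tau$ and apply Lemma~\ref{lem:minimax} to the convex set of $N$-policies. The reward can be maximized separately for each tree; a countable dense set of input laws provides measurable near-maximizers. Thus $\gamma_N=\inf_{\lambda,q}\E_\mu\Phi_N^{\lambda,q}$. Choose $\lambda,q^*$ that attain this infimum within $1-\log2$, and put
\[
q=\frac12b^{-k}+\frac12b^{-\tau}\sum_{y^\tau}q^*(\cdot|y^\tau).
\]
For every $y^\tau$ we have $q\ge q^*(\cdot|y^\tau)/(2b^\tau)$, and hence
\[
\Phi_k^{\lambda,q^*(\cdot|y^\tau)}\ge\Phi_k^{\lambda,q}-\log(2b^\tau).
\]
In the problem of length $N$, use the first $\tau$ inputs to attain $\sM^\tau\Phi_k^{\lambda,q}$, and then continue optimally. By \eqref{eq:step}, the first $\tau$ steps have non-negative reward. Thus
\[
\Phi_N^{\lambda,q^*}\ge\sM^\tau\Phi_k^{\lambda,q}-\log(2b^\tau),
\]
which proves the first claim.

Let $\mu$ be symmetric. For every output word $y^t$, choose an element $\pi_{y^t}$ of the transitive group. The map
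\[
y^N\mapsto(\pi_\emptyset y_1,\pi_{y^1}y_2,\dots,\pi_{y^{N-1}}y_N)
\]
is a causal bijection with a causal inverse. Relabeling the outputs of the tree by this map preserves $\Pm$. So replacing $q^*$ by its image does not change $\E_\mu\Phi_N^{\lambda,q^*}$. If the $\pi_{y^t}$ are independent and uniform, the average image of $q^*$ is uniform. By convexity, we may take $q^*$ uniform, and then $q$ is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\textbf{Achievability}: Fix a $k$-policy with $g=\min\{\HH,\II\}$, and let $\epsilon>0$. Choose $\tau$ with $c_0\tau^{-1/r}\le\epsilon$. The function
\[
\xi=\frac{(g-I_\nu/\nu)_+}{k\log a}
\]
takes values in $[0,1]$ and has depth $d=\nu k$. By Lemma~\ref{lem:tree}, we can choose $\nu$, independently of $\mu$ and the policy, such that $a^\tau\E_\mu\xi\le\epsilon$. Bounding each maximum by a sum gives $\E_\mu\sM^\tau\xi\le a^\tau\E_\mu\xi$. By \eqref{eq:steer}, w.h.p.\ $\E\xi(T(S_t))\le2\epsilon$ for all initial states, input laws, and $t\ge K$.

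Use the scheme of Lemma~\ref{lem:tree} in each of $J$ blocks of length $d$. Every block after the first $K$ has expected directed information at least $d(g/k-2\epsilon\log a)$. The hypothesis of Lemma~\ref{lem:coding} therefore holds with
\begin{equation}\label{eq:rate}
R=(1-K/J)(g/k-2\epsilon\log a).
\end{equation}
This is also a lower bound on $L_d$. Taking a nearly optimal policy and rescaling $\epsilon$, we conclude that for all $k,\epsilon$ there is a $d=d(a,b,\omega,k,\epsilon)$ with
\begin{equation}\label{eq:lower}
L_d\ge\gamma_k/k-\epsilon\qquad\text{w.h.p.}
\end{equation}

\textbf{Converse}: Let $\tau=\lceil\sqrt k\rceil$ and $k'=k+\tau$, and take $\lambda,q$ from Lemma~\ref{lem:look}. With $\Delta=\log(2ab)$, we have $0\le\Phi_k^{\lambda,q}\le k\Delta$. The reward of a block starting in $s$ is at most $\Phi_k^{\lambda,q}(T(s))$. Apply \eqref{eq:steer} to $\Phi_k^{\lambda,q}/(k\Delta)$ in every block after the first $K$. W.h.p.,
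\begin{equation}\label{eq:upper}
U_k(\lambda,q)\le\frac{\gamma_{k'}+\tau\log b+1}{k}+c_0\Delta\tau^{-1/r}+\frac{K\Delta}{J}
\le\frac{\gamma_{k'}}{k'}+c''k^{-\alpha},
\end{equation}
where $c''=c''(a,b,\omega)$. The last step uses $\gamma_{k'}\le k'\log a$ and $K/J\to0$. Combining \eqref{eq:upper} with \eqref{eq:lower}, applied to $k'$ and $\epsilon=k^{-\alpha}$, proves the theorem with $c=c''+1$.
\end{proof}

\section{Feedback Capacity as a Finite-Letter Optimization Problem}\label{sec:letter}

We can now answer Question 2. Put $\kappa(\mu)=\sup_k\gamma_k/k$.

\begin{thm}\label{thm:main}
Let $k\ge1$ and $\epsilon>0$. In Models A and B, w.h.p.\ the following statements hold for all $s_0$.
\begin{enumerate}
\item $F_k(W,f)-ck^{-\alpha}\le C_{FB}(\{W,f,s_0\})\le F_k(W,f)$.
\item $|C_{FB}(\{W,f,s_0\})-\kappa(\mu)|\le\epsilon$.
\item If $\mu$ is symmetric, then
\[
0\le\max_{P(s,x)}\min\{H(X|S),I(X,S;Y)\}-C_{FB}(\{W,f,s_0\})\le\epsilon,
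\]
where the maximum is over the laws for which $f(S,X,Y)$ and $S$ have the same distribution.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from Theorems~\ref{thm:bounds} and~\ref{thm:gap}.

For part 2, fix $\mu$ and apply \eqref{eq:lower} and \eqref{eq:upper} in Model B. Since $L_d\le U_k$, we obtain $\gamma_l/l\le\gamma_{k'}/k'+c''k^{-\alpha}$ for all $l$ and $k$. Hence every noisy $\mu$ satisfies
\[
0\le\kappa(\mu)-\gamma_{k'}/k'\le c''k^{-\alpha}.
\]
In either model, \eqref{eq:lower} and \eqref{eq:upper} place $C_{FB}$ within $ck^{-\alpha}$ of $\gamma_{k'}/k'$ w.h.p. Applying this with a sufficiently large $k$ proves part 2.

If $\mu$ is symmetric, then \eqref{eq:upper} holds with uniform $q$. Theorem~\ref{thm:bounds} gives $L_d\le C_{FB}\le F_1\le U_k(\lambda,q)$. Thus $F_1-C_{FB}\le ck^{-\alpha}$ w.h.p.\ for every fixed $k$, which proves part 3.
\end{proof}

\begin{rem}
Part 3 contains \eqref{eq:main}. For a deterministic $W$ with entries bounded away from one, part 2 says that almost all state transition functions give nearly the same feedback capacity. This value depends only on the empirical law of the matrices $W_s$.
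\end{rem}

\section{Capacity Without Feedback}\label{sec:nofb}

Without feedback, \eqref{eq:open} shows that the encoder has almost no influence on the statistics of the matrices that it meets. This gives a single-letter answer to Question 3 for every noisy $\mu$. Define
\[
G(\mu)=\max_{P_X}\min\{H(X),I(X,V;Y)\},
\]
where $V\sim\mu$ is independent of $X$ and $Y\sim V(\cdot|X)$. For a deterministic $W$ in Model A, the second term is $I(X,S;Y)$ with $S$ uniform and independent of $X$.

\begin{thm}\label{thm:nofb}
Let $\epsilon>0$. In Models A and B, w.h.p.\ $|C(\{W,f,s_0\})-G(\mu)|\le\epsilon$ for all $s_0$.
\end{thm}
\begin{proof}
The $1$-policy that uses $P_X$ on every tree has $\HH=H(X)$ and $\II=I(X,V;Y)$. It produces i.i.d.\ inputs. Equation \eqref{eq:rate} and Lemma~\ref{lem:coding} give $C\ge G(\mu)-\epsilon$ w.h.p.

For the converse, apply \eqref{eq:open} to the finitely many functions $V_\emptyset(y|x)$ and $H(V_\emptyset(\cdot|x))/\log b$, and to one minus each of them. Then, for every codeword $x^N$ and $t>K$, the law of $Y_t$ is close to $\E V(\cdot|x_t)$. Likewise, the mean of $H(W_{S_{t-1}}(\cdot|x_t))$ is close to $\E H(V(\cdot|x_t))$. Both errors are arbitrarily small if $\tau$ is large.

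Write $\psi(P_X)=I(X,V;Y)$. By uniform continuity of entropy, w.h.p.\ every code satisfies
\[
I(X^N;Y^N)\le\sum_t\big[H(Y_t)-H(Y_t|X_t,S_{t-1})\big]\le K\log b+\sum_t\big[\psi(P_{X_t})+\epsilon\big].
\]
Also $I(X^N;Y^N)\le\sum_tH(X_t)$. Both $\psi$ and the entropy are concave in $P_X$. Averaging the $P_{X_t}$ and applying Fano's inequality gives $C\le G(\mu)+\epsilon$.
\end{proof}

\begin{cor}
Let the $W_s$ be i.i.d.\ uniform on $\sP(\sY|\sX)$ in Model A or B. Then, in probability,
\[
C\to\log b-\sum_{j=2}^b\frac1j,
\]
and $C_{FB}$ converges to a strictly larger constant. For $a=b=2$, the first limit is $0.2786\ldots$ bit and the second is at least $0.402$ bit.
\end{cor}
\begin{proof}
A uniformly drawn row has mean entropy $\sum_{j=2}^b1/j\ge\log\frac{b+1}2$. Hence, for every $P_X$,
\[
I(X,V;Y)=\log b-\sum_{j=2}^b\frac1j<\log2\le\log a.
\]
This number is therefore $G(\mu)$. Consider the $1$-policy that selects the row of least entropy with a small probability and otherwise selects a uniform input. Its output is uniform after averaging over $V$. It has $\II>G(\mu)$, and $\HH>G(\mu)$ by continuity. Thus $\kappa(\mu)\ge\gamma_1>G(\mu)$.

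For $a=b=2$, the divergence of a row from the uniform law is $\frac12[(1+z)\log(1+z)+(1-z)\log(1-z)]$, with $z$ uniform on $[0,1]$. Integration against the densities $2z$ and $2(1-z)$ shows that the larger and the smaller of the two divergences have means $\frac23\log2-\frac16$ and $\frac43\log2-\frac56$. Selecting the corresponding rows with probabilities $0.92$ and $0.08$ gives $\HH=0.4021\ldots$ bit and $\II=0.4026\ldots$ bit.
\end{proof}

\section{Channels with Intersymbol Interference}\label{sec:isi}

If the state depends only on the inputs, then the encoder can reach any state with certainty, and Lemma~\ref{lem:steer} fails. This leads to a different formula and a different answer to Question 3.

{\bf Model C:} The state set is $\sS=\sX^m$, and $f$ appends the current input and drops the oldest one. The matrices $W_s$ are i.i.d.\ with a fixed law $\mu$, which need not be noisy or symmetric.

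For $0<\lambda\le1$ and a positive law $q$ on $\sY$, put $\beta=(1-\lambda)/\lambda$ and
\[
\Psi(\lambda,q)=\sum_x\E\,e^{\beta D(V(\cdot|x)\|q)},\qquad
G_{\mathrm{ISI}}(\mu)=\inf_{\lambda,q}\lambda\log\Psi(\lambda,q).
\]

\begin{thm}\label{thm:isi}
Let $\epsilon>0$. In Model C, with probability tending to one as $m\to\infty$, for all $s_0$,
\[
G_{\mathrm{ISI}}(\mu)-\epsilon\le C\le C_{FB}\le G_{\mathrm{ISI}}(\mu)+\epsilon.
\]
\end{thm}
\begin{proof}
Steps I and II prove achievability, for which we may assume $G_{\mathrm{ISI}}>\epsilon$. Steps III and IV prove the converse. Constant multiples of $\epsilon$ are immaterial.

\textbf{Step I}: We construct a policy on the random tree. Consider laws of $(V,X)$ with a density $\phi$, bounded above and away from zero, with respect to the product of $\mu$ and counting measure. Under such a law, let $Y\sim V(\cdot|X)$, and put $\HH_\phi=-\E\log\phi(V,X)\le\log a$ and $\II_\phi=I(X,V;Y)$.

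Apply Lemma~\ref{lem:minimax} to these densities. The inner objective is $\lambda\HH_\phi+(1-\lambda)\E D(V(\cdot|X)\|q)$. For $\lambda>0$, the density $\phi=e^{\beta D(V(\cdot|x)\|q)}/\Psi$ gives it the value $\lambda\log\Psi\ge G_{\mathrm{ISI}}$. Its supremum at $\lambda=0$ is at least its supremum at any $\lambda>0$ minus $\lambda\log a$, and so is also at least $G_{\mathrm{ISI}}$. Hence there is a $\phi$ with
\[
\min\{\HH_\phi,\II_\phi\}\ge G_{\mathrm{ISI}}-\epsilon>0.
\]

Take a tree whose i.i.d.\ labels are indexed by input words only. Define
\[
p(x^k)=\frac1{Z_k}\prod_{t=1}^k\phi(V_{x^{t-1}},x_t),
\]
where $Z_k$ is the normalizing sum. Biggins' theorem \cite{biggins,lyons} states that, for bounded weights with $\E_\mu\sum_x\phi=1$ and $\E_\mu\sum_x\phi\log\phi<0$, the martingale $Z_k$ converges almost surely to a limit of mean one. Since $\phi>0$, the probability that the limit is zero equals its own $a$th power. The limit is therefore positive almost surely.

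Let $P$ be the joint law of tree, input, and output. Under the size-biased law $dP'=Z_k\,dP$, the triples $(V_{X^{t-1}},X_t,Y_t)$ are i.i.d.\ with the law defined by $\phi$. For every event $B$,
\[
P(B)\le P(Z_k<\delta)+P'(B)/\delta.
\]
So events whose $P'$-probability vanishes as $k\to\infty$ also have vanishing $P$-probability. The law of large numbers then gives $\liminf_k\HH/k\ge\HH_\phi$ and $-\frac1k\E\log T(Y^k\|X^k)\to H_\phi(Y|X,V)$.

The output words of $P$-probability at least $e^{-k(H_\phi(Y)-\delta)}$ number at most $e^{k(H_\phi(Y)-\delta)}$. Their total probability vanishes under $P'$, and hence under $P$. Thus $\liminf_kH(Y^k)/k\ge H_\phi(Y)$. For a large fixed $k$, our policy has $\min\{\HH,\II\}/k\ge G_{\mathrm{ISI}}-2\epsilon$.

\textbf{Step II}: We use this policy in the finite channel. Lemma~\ref{lem:tree} and its proof apply to the present trees, since different input words of equal length lead to disjoint subtrees. Put $K=\lfloor m/10\rfloor$ and define free states using input words. By \eqref{eq:period}, every state has a free successor.

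From any state, send one letter that leads to a free state. Then send $j=\lceil\sqrt K\rceil$ uniform letters. Then use the policy for $\nu=\lfloor(K-j)/k\rfloor$ blocks. The mutual information of this transmission is at least the average of $I_\nu$ over the $a^j$ subtrees reached. These values are i.i.d.\ and lie in $[0,K\log a]$. By Hoeffding's inequality, their average falls below its mean by $\epsilon K$ with probability at most $\exp(-2\epsilon^2a^j/\log^2a)=o(1/n)$.

By Lemma~\ref{lem:tree} and a union bound, the information per letter is at least $G_{\mathrm{ISI}}-4\epsilon$ from every state, with probability tending to one. The scheme does not use the outputs. Lemma~\ref{lem:coding} gives $C\ge G_{\mathrm{ISI}}-4\epsilon$.

\textbf{Step III}: For the converse, fix $\lambda>0$, $q$, and an integer $\ell_0$. An edge $e=(s,x)$ of the state graph is a word of length $m+1$. Call it \emph{short} if it has a period at most $\ell_0$. There are at most $a^{\ell_0+1}$ short edges. Put $D'(e)=0$ for short edges and $D'(e)=D(W_s(\cdot|x)\|q)$ otherwise.

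If two short edges occur within $m-2\ell_0$ steps in a walk, then their words overlap in at least $2\ell_0$ letters. As in \eqref{eq:period}, both periods prescribe the same continuation. Thus all edges between them are short and follow the same cycle. A walk of length $N$ therefore has at most $M=1+N/(m-2\ell_0)$ maximal runs of short edges.

The \emph{pattern} of a walk records the start, the end, and the first edge of each run. It determines all short edges of the walk. The set $\sG$ of patterns satisfies
\[
|\sG|\le\Big(\sum_{i\le M}\binom Ni\Big)^2a^{(\ell_0+1)M}.
\]
Hence $\limsup_N\frac1N\log|\sG|$ tends to zero as $m\to\infty$.

To each pattern assign the product law on $\sY^N$ that uses the channel row of the edge at the times of short edges and $q$ at all other times. Let $Q$ be the uniform mixture of these laws. For a feedback code with edge sequence $e_1,\dots,e_N$, the mutual information $\II$ between message and output satisfies
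\[
\II\le\E\log\frac{T(Y^N\|X^N)}{Q(Y^N)}\le\log|\sG|+\E\sum_tD'(e_t).
\]
Here we bounded $Q$ from below by the term of the true pattern and used that $e_t$ is determined before $Y_t$. Also $\II\le\HH\le H(X^N)$. Combine the two bounds with weights $1-\lambda$ and $\lambda$. The inequality $H(X^N)+\E g(X^N)\le\log\sum_{x^N}e^{g(x^N)}$ then gives
\begin{equation}\label{eq:gibbs}
\II\le\log|\sG|+\lambda\log\sum_{x^N}e^{\beta\sum_tD'(e_t)}.
\end{equation}

\textbf{Step IV}: We bound the sum in \eqref{eq:gibbs}. Give short edges the weight $\eta=a^{-\ell_0-1}/4$ and all other edges the weight $e^{\beta D'(e)}$. Write $w$ for the product of the weights along a walk, and put $z=e^{-\epsilon}/\Psi<1$.

Consider the sum of $z^\ell w$ over all rooted simple cycles, where $\ell$ is the length. Cycles with $\ell\le\ell_0$ consist of short edges and contribute at most $1/4$. Each input word labels exactly one rooted closed walk, and the labels along a simple cycle are independent. The longer cycles therefore have expected contribution at most $\sum_{\ell>\ell_0}(z\Psi)^\ell$. So the whole sum is at most $1/2$, except with probability $4\sum_{\ell>\ell_0}e^{-\epsilon\ell}$.

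Erase the loops of a walk in chronological order. The walk can be recovered from the remaining simple path and the ordered list of erased rooted cycles, by undoing the erasures from last to first. On the preceding event, the sum of $z^\ell w$ over all walks is thus at most twice the sum over simple paths. Denote this finite bound by $A$. The total weight of the walks of length at most $N$ is at most $Az^{-N}$.

Given $x^N$, delete all full turns from each run of short edges. The resulting walk has at most $\ell_0M$ short edges. Together with the pattern, it determines $x^N$. Consequently,
\[
\sum_{x^N}e^{\beta\sum_tD'(e_t)}\le|\sG|\,\eta^{-\ell_0M}Az^{-N}.
\]
By \eqref{eq:gibbs} and Fano's inequality, $C_{FB}\le\lambda\log\Psi+\epsilon+o(1)$ as $m\to\infty$. The exceptional probability is arbitrarily small for large $\ell_0$. Choosing $\lambda,q$ nearly optimal completes the proof.
\end{proof}

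\section{Conclusion}\label{sec:conclusion}

The feedback capacity of a uniformly drawn unifilar FSC is given, up to an error that vanishes with the number of states, by a single-letter convex optimization problem. The formula is the minimum of two quantities: the entropy that the encoder supplies and the information that the output carries about input and state. For the more general noisy models, a bounded number of letters suffices for each accuracy, and the capacity can be certified in polynomial time with high probability. Feedback increases the capacity of a large uniformly drawn unifilar channel by a constant amount, whereas its gain vanishes for random ISI channels with long memory.

These results are asymptotic. They give no exact formula for a fixed number of states, in agreement with \cite{source}, and the running time of the algorithm grows very quickly with the required accuracy. In Models A and B, we have proved the one-letter feedback formula only for symmetric $\mu$. It remains open whether $\kappa(\mu)$ has a single-letter form for every noisy $\mu$, and how fast the error in \eqref{eq:main} decays.

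\begin{thebibliography}{99}
\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{tatikonda} S.~Tatikonda and S.~Mitter, ``The capacity of channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, 2009.
\bibitem{pwg} H.~H. Permuter, T.~Weissman, and A.~J. Goldsmith, ``Finite state channels with time-invariant deterministic feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, 2009.
\bibitem{chenberger} J.~Chen and T.~Berger, ``The capacity of finite-state Markov channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, 2005.
\bibitem{trapdoor} H.~Permuter, P.~Cuff, B.~Van Roy, and T.~Weissman, ``Capacity of the trapdoor channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.
\bibitem{ising} O.~Elishco and H.~Permuter, ``Capacity and coding for the Ising channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.
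\bibitem{spp} O.~Sabag, H.~H. Permuter, and H.~D. Pfister, ``A single-letter upper bound on the feedback capacity of unifilar finite-state channels,'' arXiv:1604.01878, 2016.
\bibitem{shp} O.~Sabag, B.~Huleihel, and H.~H. Permuter, ``Graph-based encoders and their performance for finite-state channels with feedback,'' arXiv:1907.08063, 2019.
\bibitem{dual} B.~Huleihel, O.~Sabag, Z.~Aharoni, and H.~H. Permuter, ``The duality upper bound for finite-state channels with feedback,'' arXiv:2401.05102, 2024.
\bibitem{survey} D.~Tsur, O.~Sabag, N.~Kashyap, H.~Permuter, and G.~Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
\bibitem{grabbag} J.~Chen and Y.~Sakai, ``The asymptotic capacity of the grabbag channel with and without feedback,'' arXiv:2611.24700, 2026.
\bibitem{elkouss} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018.
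\bibitem{bsp} H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity,'' arXiv:2008.13270, 2020.
\bibitem{majumdar} A.~Majumdar, ``Shannon meets G\"odel-Tarski-L\"ob: Undecidability of Shannon feedback capacity for finite-state channels,'' arXiv:2603.17317, 2026.
\bibitem{source} A.~Grigorescu, H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties,'' arXiv:2201.11639, 2022.
\bibitem{sutter} T.~Sutter, D.~Sutter, and J.~Lygeros, ``Capacity of random channels with large alphabets,'' arXiv:1503.04108, 2015.
\bibitem{derrida} B.~Derrida and H.~Spohn, ``Polymers on disordered trees, spin glasses, and traveling waves,'' \emph{J. Stat. Phys.}, vol.~51, 1988.
\bibitem{merhav} N.~Merhav, ``On the statistical physics of directed polymers in a random medium and their relation to tree codes,'' arXiv:0812.2454, 2008.
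\bibitem{dekking} F.~M. Dekking and B.~Host, ``Limit distributions for minimal displacement of branching random walks,'' \emph{Probab. Theory Related Fields}, vol.~90, 1991.
\bibitem{massey} J.~L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. Int. Symp. Inf. Theory Appl.}, 1990.
\bibitem{fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{shannon} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inform. Control}, vol.~1, 1957.
\bibitem{biggins} J.~D. Biggins, ``Martingale convergence in the branching random walk,'' \emph{J. Appl. Probab.}, vol.~14, 1977.
\bibitem{lyons} R.~Lyons, ``A simple path to Biggins' martingale convergence for branching random walk,'' in \emph{Classical and Modern Branching Processes}. Springer, 1997.
\end{thebibliography}

\end{document}
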